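# The Price of Interpretability in Robust Prescriptive Analytics

Claude

*Autonomous unpublished manuscript*

We determine how much robustness is lost when a policy that maps side information to decisions must be a decision tree. The loss is the worst-case ratio between the fragility of the best tree with $L$ leaves and that of the best unrestricted policy in Wasserstein robust satisficing. With $S$ samples, $n\le S$ features and $L\ge S^{1+\varepsilon}$, we find this ratio up to constant factors, uniformly over all $\ell_p$ transport norms. It has order $\max\{1,n/\log L\}^{1/p}$ for each fixed finite $p$, and is at most of order $\log\log n$ for $p=\infty$. The upper bound is attained by a tree built in polynomial time from the side information alone. The same tree serves every cost function, target and fixed feasible set, including combinatorial ones. The lower bound holds already for the newsvendor problem, even with affine policies in the leaves.

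*Key words*: robust satisficing, prescriptive analytics, side information, decision trees, interpretability

## 1. Introduction

A prescriptive model turns historical data into a policy, which selects a decision once side information has been observed. Policies fitted to the empirical distribution can perform poorly under nearby distributions. Esfahani and Kuhn (2018) guard against this by optimizing over a Wasserstein ball. Long et al. (2023) instead fix a cost target and minimize *fragility*, the rate at which the target can be exceeded as the distribution moves away from the data.

For one-dimensional decisions, robust policies that are optimal among all policies have been found by Zhang et al. (2024) for the newsvendor and by Yang et al. (2022) under causal transport. For general decisions it is usual to restrict the policy class. Chen et al. (n.d.) advocate decision trees with static or affine leaves, which can be read and implemented directly. They grow a tree greedily and then minimize fragility on its leaves. Robust trees are also studied by Justin et al. (2023) and Goerigk et al. (2024). The framework of Chen et al. leaves a basic question open: how does the best tree compare with the best policy?

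Comparisons of this kind exist in other settings. Bertsimas and Goyal (2012) bound the suboptimality of affine policies in two-stage robust optimization. Dasgupta et al. (2020) introduce a price of explainability for clustering, which Gupta et al. (2023) show is $(1+o(1))\ln k$ for $k$-medians in $\ell_1$. In clustering the points are fixed before the tree is chosen. In robust satisficing they are perturbed afterwards, and this changes the answer. Moshkovitz et al. (2021) show that separated classification data can require trees of size exponential in the dimension, using a sample that is itself exponentially large.

### Summary of contributions

(i) We determine the price of interpretability as a joint function of the norm and the numbers of features, samples and leaves. Static and affine leaves have the same worst-case price up to constants (Theorem 1).

(ii) We give a partitioning algorithm that attains this price. It converts any policy into a tree policy by evaluating it only at the sample points (Proposition 1 and Theorem 2).

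(iii) We prove matching lower bounds against tree-based affine policies (Theorem 3). For fixed finite $p$, we also deduce the price of a forest (Corollary 1).

The closest earlier techniques come from nearest neighbor search. For the $\ell_\infty$ norm and one prescribed search radius, Indyk (2001) builds a decision tree of size about $S^\rho$ with approximation factor $O(\log_\rho\log n)$. Andoni et al. (2008) prove this optimal for decision trees. We borrow Indyk's power-sum splitting rule and tail recursion, and the doubly exponential product distributions of Andoni et al. Their results anticipate the order of our bound at $p=\infty$.

Our problem needs more in two respects. A Wasserstein adversary chooses how far to move each sample, so a single tree must work at every distance scale. Also, for finite $p$ the tree must accumulate weak evidence across features while testing one feature at a time. We meet both needs with a new potential function. It uses two standard tools, nested nets (*e.g.*, Har-Peled and Mendel 2006) and exponential weights (Littlestone and Warmuth 1994).

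**Notation.** We write $[S]=\{1,\dots,S\}$ and $t_+=\max\{t,0\}$. On side information, $\|\cdot\|$ is the $\ell_p$ norm, with $1/\infty=0$, and $d(a,B)=\inf_{u\in B}\|a-u\|$. For a random variable $V$, we write $\|V\|_{L_p}=(\mathbb E|V|^p)^{1/p}$. We set $\inf\emptyset=\infty$.

## 2. Robust satisficing with side information

An *instance* consists of:

- a compact, full-dimensional box $\mathcal U\subset\mathbb R^n$ of side information;
- a set $\mathcal V$ of outcomes in a normed space;
- a feasible set $\mathcal D\subseteq\mathbb R^{n_x}$ and a cost $g:\mathcal D\times\mathcal V\to\mathbb R$;
- samples $(\hat u_s,\hat v_s)\in\mathcal U\times\mathcal V$, $s\in[S]$, and a target $\tau$.

We assume no convexity or continuity. The fragility of a policy $x:\mathcal U\to\mathcal D$ is

$$
\kappa_\tau(x)=\inf\Big\{\kappa\ge0:\ \frac1S\sum_{s\in[S]}t_s(x,\kappa)\le\tau\Big\},
$$

where

$$
t_s(x,\kappa)=\sup_{(u,v)\in\mathcal U\times\mathcal V}\big\{g(x(u),v)-\kappa(\|u-\hat u_s\|+\|v-\hat v_s\|)\big\}.
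$$

This is the objective of Problem (9) in Chen et al., with a feasible set and an outcome support that do not depend on $u$. Let $\kappa^\star_\tau$ be its infimum over all policies.

### Tree-based policies

A *tree* partitions $\mathcal U$ into nonempty leaves by successive tests $u_i\le\theta$. A static tree policy is constant on each leaf. An affine tree policy is affine on each leaf and takes values in $\mathcal D$. Let $\kappa^L_\tau$ and $\bar\kappa^L_\tau$ be the infima of fragility over these two classes, optimizing also over all trees with at most $L$ leaves. The *prices of interpretability* are

$$
\Pi_p(n,S,L)=\sup\frac{\kappa_\tau^L}{\kappa^\star_\tau},\qquad
\bar\Pi_p(n,S,L)=\sup\frac{\bar\kappa_\tau^L}{\kappa^\star_\tau}.
$$

Both suprema run over instances with $n$ features, $S$ samples and $0<\kappa_\tau^\star<\infty$. Define

$$
m=\max\Big\{e,\frac{n}{\ln L}\Big\},\qquad q=\min\{p,\ln m\},\qquad \rho=\frac{\ln L}{\ln S}.
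$$

**Theorem 1.** *For every $\varepsilon\in(0,1]$ there is a constant $C$ such that, for all $p\in[1,\infty]$, $S\ge C$, $2\le n\le S$ and $L\ge S^{1+\varepsilon}$,*

$$
\frac1C\,m^{1/p}\Big(1+\frac{\ln q}{\ln\rho}\Big)\ \le\ \bar\Pi_p(n,S,L)\ \le\ \Pi_p(n,S,L)\ \le\ C\,m^{1/p}\Big(1+\frac{\ln q}{\ln\rho}\Big).
$$

*Proof.* See Appendix A.

For the three most common norms, the theorem reads as follows.

| Norm | Order of the price | Leaves for a bounded price, given $L\ge S^{1+\varepsilon}$ |
|---|---|---|
| $\ell_1$ | $\max\{1,\ n/\ln L\}$ | $e^{\Omega(n)}$ necessary and sufficient |
| $\ell_2$ | $\max\{1,\ \sqrt{n/\ln L}\}$ | $e^{\Omega(n)}$ necessary and sufficient |
| $\ell_\infty$ | $1+\ln\ln m/\ln\rho$ | $S^{1+\ln n}$ sufficient |

Thus the choice of transport norm decides whether interpretability can be expensive.

**Remark 1.** The condition on $L$ is nearly necessary. Take $g(x,v)=|x-v|$, $\tau=0$, and collinear samples whose outcomes are a strictly convex function of position. An affine leaf fits at most two of them exactly. Hence the price is infinite for $L<S/2$. Proposition 1(b) gives a guarantee for smaller trees at a relaxed target.

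**Remark 2.** No such theorem holds for feasible sets that vary with $u$. On $[0,1]^2$, the constraint $(u_1+u_2-1)_+\le x\le\min\{u_1,u_2\}$ is met by $x=u_1u_2$ but by no affine function. Impose it on $\lfloor n/2\rfloor$ disjoint pairs of features. A tree with fewer than $2^{\lfloor n/2\rfloor}$ leaves has a leaf on which some pair is untested, so it carries no feasible affine policy.

## 3. Separating trees

One geometric property governs the robustness of a tree. For a finite set $\mathcal C\subset\mathcal U$ and $c\ge1$, call a tree *$c$-separating* for $\mathcal C$ if every leaf $B$ satisfies

$$
\|a-b\|\le c\max\{d(a,B),d(b,B)\}\qquad\forall a,b\in\mathcal C. \tag{1}
$$

Label each leaf with a point of $\mathcal C$ nearest to it, and let $\varphi(u)$ be the label of the leaf containing $u$. For any policy $x$, the composition $x\circ\varphi$ is a feasible static tree policy.

**Proposition 1.**

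*(a) If the tree is $c$-separating for $\mathcal C=\{\hat u_s:s\in[S]\}$, then $\kappa_\tau(x\circ\varphi)\le c\,\kappa_\tau(x)$ for every policy $x$ and target $\tau$.*

*(b) Suppose it is $c$-separating for an arbitrary set $\mathcal C$ of prototypes, and let $\bar d=\frac1S\sum_s d(\hat u_s,\mathcal C)$. For every $\kappa>\kappa_\tau(x)$, the policy $x\circ\varphi$ has fragility at most $c\kappa$ at the target $\tau+(c+1)\kappa\bar d$.*

*(c) If the tree is not $c$-separating for $\{\hat u_s\}$, then some instance with this side information has $\kappa^\star_\tau\le1$, while every static policy on the tree has fragility at least $c/2$.*

*Proof.* See Appendix A.

The proof of (a) also covers Wasserstein robust optimization. The worst-case expected cost of $x\circ\varphi$ at radius $\Gamma$ is at most that of $x$ at radius $c\Gamma$, whenever the expectations are defined.

One need not know an optimal policy to use (a). Minimizing fragility over static policies on a $c$-separating tree already gives a value at most $c\kappa_\tau^\star$. This is the static model of Chen et al., which avoids the bilinear uncertainty created by affine leaves.

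**Example 1 (Greedy splitting).** Let $g(x,v)=|x-v|$ and $\tau=0$. Take side information $(0,0)$, $(\zeta,1)$, $(0,2)$ with outcomes $0,1,0$, where $\zeta>0$ is small. With static leaves, the split that most reduces empirical cost tests the first feature, and no further split reduces that cost. The resulting tree has fragility at least $2/\zeta$. Testing the second feature at $1/2$ and $3/2$ gives fragility $2$.

### Constructing a tree from side information

We may assume $p\le\ln(en)$. Replacing a larger $p$ by $\ln(en)$ changes all distances, and hence $c$, by a factor of at most $e$.

The construction has parameters $\eta\in(0,1]$, $K\in[1,n]$ and $\beta\in[1+\eta,2q_K]$, where $q_K=\min\{p,\ln(en/K)\}$. Put

$$
J=1+\frac{\ln q_K}{\ln\beta},\qquad M=C_\eta J,\qquad H=M\Big(\frac nK\Big)^{1/p},
$$

where $C_\eta\ge4$ is a sufficiently large constant. Set $\delta=0$ if $p\le2\ln(en/K)$, and $\delta=K/(2n)$ otherwise.

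*Scales.* A scale is a number $R=2^k$ with $k\in\mathbb Z$. Its step length is $h_R=RK^{-1/p}$. Let $\mathcal C_R=\mathcal C$ for all sufficiently small $R$. Thereafter let $\mathcal C_R$ be a maximal subset of $\mathcal C_{R/2}$ with pairwise distances at least $R/4$. Every point of $\mathcal C$ is then within $R/2$ of $\mathcal C_R$. The pairs to be separated at scale $R$ are

$$
\mathcal E_R=\{(a,b)\in\mathcal C_R^2:\ HR\le\|a-b\|\le5HR\}.
$$

A *token at scale $R$* is a point that occurs in one of these pairs.

*Weights.* Identify each node with its closed box $B$, and let $a^B$ be the coordinatewise projection of $a$ onto $B$. Every token has weight $w_R(a)=1$ at the root. On passing from $B$ to a child $B'$, its projection moves a distance $\Delta\ge0$ in the tested coordinate. We multiply its weight by

$$
\exp\big(-\lfloor\Delta/h_R\rfloor^p\big),
$$

and we set the weight to zero if $d(a,B')\ge R$. Let $f_R(a)$ be the number of the $2n$ facets of $B$ that lie within distance $Mh_R/8$ of $a^B$. Along any path, $w_R(a)$ cannot increase and $f_R(a)$ cannot decrease.

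*Potential.* At each node define

$$
A_R=\sum_{\text{tokens }a}w_R(a)(1-\delta)^{f_R(a)},\qquad
G_R=\sum_{(a,b)\in\mathcal E_R}w_R(a)w_R(b),\qquad
\Phi=\sum_RA_RG_R^{\eta}.
$$

The factor $G_R$ vanishes once scale $R$ is resolved. Its small exponent keeps the potential at the root nearly linear in $|\mathcal C|$. The algorithm is:

1. Start with the single leaf $\mathcal U$.
2. While some leaf has $\Phi>0$, split it at an interior threshold so that the potentials $\Phi_-$ and $\Phi_+$ of its lower and upper children satisfy
$$
\Phi_-^\beta+\Phi_+^\beta<\Phi^\beta. \tag{2}
$$
3. Return the tree when every leaf has $\Phi=0$.

The main step of the analysis is that Step 2 can always be carried out.

**Lemma 1.** *If $C_\eta$ is large enough in terms of $\eta$ alone, every node with $\Phi>0$ admits a split satisfying (2).*

*Proof.* See Appendix A.

**Theorem 2.** *For every $\varepsilon\in(0,1]$ there is a constant $C$ with the following property. Let $p\in[1,\infty]$, $n\ge1$, $S\ge2$, $|\mathcal C|\le S$ and $L\ge\max\{C,(S\ln4n)^{1+\varepsilon}\}$. Put $\rho_0=\ln L/\ln(S\ln 4n)$. With suitable parameters, the algorithm returns a $c$-separating tree for $\mathcal C$ with at most $L$ leaves and*

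$$
c\le C\,m^{1/p}\Big(1+\frac{\ln q}{\ln\rho_0}\Big).
$$

*It uses polynomially many operations in $n,S,L$, counting real arithmetic and elementary functions at unit cost.*

*Proof.* See Appendix A.

The bound does not depend on the size of $\mathcal U$ or on how close the samples are to one another. We have not optimized the constants.

## 4. Limits of tree-based affine policies

A *newsvendor instance* has $g(x,v)=|x-v|$, $\mathcal V=[0,1]$ and $[0,1]\subseteq\mathcal D\subseteq\mathbb R$. The two parts of the next result supply the two factors in Theorem 1.

**Theorem 3.** *Let $p\in[1,\infty]$ and $n,L\ge2$.*

*(a) For every $\tau\in[0,1/2)$, some newsvendor instance with four samples has*

$$
\frac{\bar\kappa^L_\tau}{\kappa^\star_\tau}\ge\frac12\Big(\frac{\lfloor n/2\rfloor}{\log_2L}\Big)^{1/p}.
$$

*For $\tau=0$, the same holds with any number $S\ge4$ of samples.*

*(b) Suppose $n\le S\le L$ and $q\ge288\rho$. For every $\tau\in[0,1/(2S)]$, some newsvendor instance with $S$ samples has*

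$$
\frac{\bar\kappa^L_\tau}{\kappa^\star_\tau}\ge\frac{m^{1/p}}{1200}\cdot\frac{\ln q}{\ln(36\rho)}.
$$

*Proof.* See Appendix A.

In (a), the empirical optimum is $0$ with side information and $1/2$ without it. The polynomial loss can therefore occur at every target that requires side information. The additional logarithmic factor in (b) is proved only for targets close to the empirical optimum. These are worst-case statements, and affine leaves may well help on a particular instance.

## 5. Forest-based policies

Chen et al. compare trees with forests numerically. Our results give a worst-case comparison. A *forest policy* uses $T$ trees with at most $L$ leaves each, and its decision is any function of the $T$ leaves reached. Its price is defined as in Section 2.

**Corollary 1.** *Let $p<\infty$, $n\ge2$, $S\ge4$ and $1\le T\le n$, and let $L$ be as in Theorem 2. Put $m_T=\max\{e,n/(T\ln L)\}$. The price of forest policies lies between $m_T^{1/p}/10$ and $C\ln(2p)\,m_T^{1/p}$, where $C$ depends only on $\varepsilon$.*

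*Proof.* See Appendix A.

For fixed $p$, about $n/\ln L$ trees are thus necessary and sufficient for a bounded price. In the forest that attains the bound, each tree scores every historical sample, and the sample with the least total score supplies the decision.

## References

Andoni A, Croitoru D, Pătraşcu M (2008) Hardness of nearest neighbor under L-infinity. *Proceedings of FOCS*.

Bazzani M, Dasgupta S (2026) Performance bounds for nearest neighbor search with k-d trees. arXiv:2605.11313.

Bertsimas D, Goyal V (2012) On the power and limitations of affine policies in two-stage adaptive optimization. *Mathematical Programming* 134(2):491–531.

Chen L, Sim M, Zhang X, Zhao L, Zhou M (n.d.) Robust actionable prescriptive analytics. Manuscript.

Dasgupta S, Frost N, Moshkovitz M, Rashtchian C (2020) Explainable k-means and k-medians clustering. *Proceedings of ICML*.

Esfahani PM, Kuhn D (2018) Data-driven distributionally robust optimization using the Wasserstein metric. *Mathematical Programming* 171:115–166.

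Goerigk M, Hartisch M, Merten S (2024) Towards robust interpretable surrogates for optimization. arXiv:2412.01264.

Gupta A, Pittu MR, Svensson O, Yuan R (2023) The price of explainability for clustering. arXiv:2304.09743.

Har-Peled S, Mendel M (2006) Fast construction of nets in low-dimensional metrics and their applications. *SIAM Journal on Computing* 35(5):1148–1184.

Indyk P (2001) On approximate nearest neighbors under $\ell_\infty$ norm. *Journal of Computer and System Sciences* 63(4):627–638.

Justin N, Aghaei S, Gómez A, Vayanos P (2023) Learning optimal classification trees robust to distribution shifts. arXiv:2310.17772.

Littlestone N, Warmuth MK (1994) The weighted majority algorithm. *Information and Computation* 108(2):212–261.

Long DZ, Sim M, Zhou M (2023) Robust satisficing. *Operations Research* 71(1):61–82.

Moshkovitz M, Yang YY, Chaudhuri K (2021) Connecting interpretability and robustness in decision trees through separation. *Proceedings of ICML*.

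Yang J, Zhang L, Chen N, Gao R, Hu M (2022) Decision-making with side information: A causal transport robust approach. *Optimization Online*.

Zhang L, Yang J, Gao R (2024) Optimal robust policy for feature-based newsvendor. *Management Science* 70(4):2315–2329.

## A. Proofs

### Proof of Proposition 1

Let $u$ lie in the leaf $B$, and let $a\in\mathcal C$. Since $d(\varphi(u),B)\le d(a,B)\le\|u-a\|$, condition (1) gives

$$
\|\varphi(u)-a\|\le c\|u-a\|. \tag{3}
$$

Taking $a=\hat u_s$ shows that $t_s(x\circ\varphi,c\kappa)\le t_s(x,\kappa)$, which proves (a). By (3), the map $(u,v)\mapsto(\varphi(u),v)$ also multiplies the cost of any coupling with the empirical distribution by at most $c$. This proves the statement about robust optimization.

For (b), apply (3) to a prototype nearest to $\hat u_s$. The triangle inequality gives

$$
\|\varphi(u)-\hat u_s\|\le c\|u-\hat u_s\|+(c+1)d(\hat u_s,\mathcal C).
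$$

Hence $t_s(x\circ\varphi,c\kappa)\le t_s(x,\kappa)+(c+1)\kappa\, d(\hat u_s,\mathcal C)$. Now average over $s$.

For (c), let $a,b,B$ violate (1). Take $\mathcal D=\mathcal V=\mathbb R$, $g(x,v)=|x-v|$, $\hat v_s=\|\hat u_s-a\|$ and $\tau=0$. The policy $u\mapsto\|u-a\|$ has fragility at most one. All $t_s$ are nonnegative, so meeting the target forces them all to vanish. A static decision $x_B$ must therefore satisfy $|x_B|\le\kappa d(a,B)$ and $\big|x_B-\|a-b\|\big|\le\kappa d(b,B)$. Adding these inequalities gives $\kappa\ge c/2$. ∎

### Proof of Lemma 1

Here $C$ denotes constants that depend only on $\eta$ and not on $M$. Suppose that $\Phi>0$ at $B$ and that no split satisfies (2).

Draw a scale $R$ with probability $A_RG_R^\eta/\Phi$. Given $R$, draw a token with probability proportional to its term in $A_R$. Independently draw a pair with probability proportional to its term in $G_R$. Let $\mathbf X$ and $(\mathbf Z,\mathbf Z')$ be their projections onto $B$, and put $h=h_R$. The vectors $\mathbf Z$ and $\mathbf Z'$ have the same law. Tokens of positive weight are within $R$ of $B$, and $H\ge4$. Therefore

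$$
\|\mathbf Z-\mathbf Z'\|\ge HR-2R\ge\tfrac12Mn^{1/p}h\qquad\text{almost surely}. \tag{4}
$$

Let $W=\lceil E^{1/p}\rceil$ for an independent standard exponential variable $E$, and put $Y=hW$. Then $\Pr[W>t]=\exp(-\lfloor t\rfloor^p)$ for $t\ge0$, and $\|Y\|_{L_p}\le2\|h\|_{L_p}$.

**Step 1: a tail inequality.** Fix a coordinate. Let $[l,r]$ be the corresponding side of $B$, and let $X,Z$ be the corresponding components of $\mathbf X,\mathbf Z$. Consider a split at $\theta\in(l,r)$, with primes denoting values at a child. The ratio of that child's potential to $\Phi$ is

$$
\mathbb E\big[(A_R'/A_R)(G'_R/G_R)^\eta\big],
$$

and both factors are at most one. The displacement of the token is $(X-\theta)_+$ in the lower child and $(\theta-X)_+$ in the upper child. Keeping only the first factor gives

$$
\Phi_-/\Phi\le\Pr[X-Y<\theta],\qquad \Phi_+/\Phi\le\Pr[X+Y>\theta].
$$

A pair with $Z-h\ge\theta$ loses at least half its weight in the lower child. Keeping only the second factor and using $(1-y)^\eta\le1-\eta y$ gives

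$$
\Phi_-/\Phi\le1-\tfrac\eta2\Pr[Z-h\ge\theta].
$$

Since (2) fails, $1-\Phi_-/\Phi\le1-(\Phi_-/\Phi)^\beta\le(\Phi_+/\Phi)^\beta$. Consequently,

$$
\max\Big\{\Pr[X-Y\ge\theta],\ \tfrac\eta2\Pr[Z-h\ge\theta]\Big\}\le1-\frac{\Phi_-}\Phi\le\Pr[X+Y>\theta]^\beta. \tag{5}
$$

The inequality between the outer terms holds for every real $\theta$. Indeed, the left side is zero for $\theta\ge r$, and the right side is one for $\theta\le l$. By symmetry, it also holds with $(-X,-Z)$ in place of $(X,Z)$.

**Step 2: a quantile bound.** Write $Q_V(t)=\inf\{\theta:\Pr[V>\theta]\le t\}$, and let $z\in[l,r]$ be a median of $X$. Put

$$
\sigma=\sqrt\beta,\qquad\gamma=2^{1/\sigma-1/\beta}-1,
$$

so that $1/(C\sigma)\le\gamma\le1$.

For $t\ge1/2$ we have $Q_{X-Y}(t)\le z$. For $t<1/2$, set $s=t^{1/\sigma}$ and $\theta=Q_{X-Y}(s)+2Q_Y(\gamma s)$. A union bound gives

$$
\Pr[X+Y>\theta]\le(1+\gamma)s\le t^{1/\beta}.
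$$

By (5), $Q_{X-Y}(t)\le\theta$. Iterating until the argument reaches $1/2$ yields

$$
Q_{X-Y}(t)\le z+2\sum_{j\ge0:\ t<2^{-\sigma^j}}Q_Y\big(\gamma\, t^{\sigma^{-j-1}}\big),\qquad 0<t<1. \tag{6}
$$

**Step 3: the case $\delta=0$.** Here $p\le2q_K$. Substituting $t=s^{\sigma^{j+1}}$ in the $j$th term of (6) gives

$$
\begin{aligned}
\int_0^{2^{-\sigma^j}}Q_Y\big(\gamma t^{\sigma^{-j-1}}\big)^p\,dt
&=\int_0^{2^{-1/\sigma}}Q_Y(\gamma s)^p\,\sigma^{j+1}s^{\sigma^{j+1}-1}\,ds\\
&\le\frac{2\sigma}{\gamma}\,\sigma^j2^{-\sigma^j}\,\mathbb EY^p
\ \le\ \frac{4\sigma}\gamma\,2^{-\sigma^j/2}\,\mathbb EY^p .
\end{aligned}
$$

Since $\sigma/\gamma\le C\beta\le2Cp$, the factor $(4\sigma/\gamma)^{1/p}$ is bounded. Separating the terms with $\sigma^j<2p$ from the rest gives

$$
\sum_{j\ge0}2^{-\sigma^j/(2p)}\le1+\frac{\ln 2p}{\ln\sigma}+\sum_{j\ge0}2^{-\sigma^j}\le CJ.
$$

The quantile function on $(0,1)$ has the same distribution as its variable. Minkowski's inequality applied to (6) therefore gives $\|(X-Y-z)_+\|_{L_p}\le CJ\|h\|_{L_p}$. Adding $2Y$ gives a bound of the same form for $(X+Y-z)_+$.

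Integrating (5) against $p(\theta-z)^{p-1}$ over $\theta>z$ gives

$$
\mathbb E(Z-h-z)_+^p\le\frac2\eta\,\mathbb E(X+Y-z)_+^p.
$$

Together with the reflected bound, this shows that $\|Z-z\|_{L_p}\le CJ\|h\|_{L_p}$ in every coordinate. The same holds for $\mathbf Z'$. Summing over coordinates,

$$
\mathbb E\|\mathbf Z-\mathbf Z'\|^p\le n(CJ)^p\,\mathbb Eh^p.
$$

This contradicts (4) once $M>2CJ$.

**Step 4: the case $\delta>0$.** Here $q_K=\ln(en/K)<p$. Work in the coordinate of a longest side of $B$. The diameter of $B$ is at most $n^{1/p}(r-l)$, so (4) gives $r-l\ge Mh/2$ almost surely. After reflecting if necessary,

$$
r-z\ge Mh/4\qquad\text{almost surely}. \tag{7}
$$

Define

$$
\lambda=\Big[\frac\delta8\Big(\frac\gamma4\Big)^\beta\Big]^{1/(\beta-1)},\qquad t=\frac{2\lambda}\gamma .
$$

Then $(2t)^\beta=\delta\lambda/8$, so $t<1/2$. Since $1+\eta\le\beta\le2q_K$, we also have $\ln(1/t)\le\ln(1/\lambda)\le Cq_K$.

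Let $h_0=Q_h(\lambda)$. This is one of the finitely many values of $h$, and $\Pr[h>h_0]\le\lambda\le\Pr[h\ge h_0]$. Let $w_0=\lceil(\ln(1/\lambda))^{1/p}\rceil$, which is at most $C$ because $p>q_K$. Then $\Pr[Y>w_0h_0]\le2\lambda$.

At our value of $t$, the sum in (6) has $j_0\le CJ$ terms. Each is at most $Q_Y(\gamma t)\le w_0h_0$. Put

$$
\xi=(2j_0+2)w_0\le CJ,\qquad\theta=z+\xi h_0 .
$$

A union bound gives

$$
\Pr[X+Y>\theta]\le t+2\lambda\le2t. \tag{8}
$$

By (5), $\Pr[X-Y\ge z+\xi h_0]\le\delta\lambda/8$. The reflected argument gives the same bound for $\Pr[X+Y\le z-\xi h_0]$. The event $\{h\ge h_0,\ W=1\}$ has probability at least $\lambda/2$. Removing the two exceptional events shows that

$$
\Omega=\{h\ge h_0,\ |X-z|\le(\xi+1)h\}
$$

has probability at least $\lambda/4$.

Choose $C_\eta$ so that $M\ge24\xi$. Then $l<\theta<r$ by (7). On $\Omega$,

$$
r-X\ge Mh/4-(\xi+1)h>Mh/8,\qquad(\theta-X)_+\le(2\xi+1)h\le Mh/8 .
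$$

Thus the token's upper facet is not counted in $f_R$ at $B$, but is counted in the lower child. It follows that $1-\Phi_-/\Phi\ge\delta\Pr[\Omega]\ge\delta\lambda/4$. However, (5) and (8) give $1-\Phi_-/\Phi\le\delta\lambda/8$, a contradiction. ∎

### Proof of Theorem 2

Replacing $p$ by $\min\{p,\ln(en)\}$ leaves $q$ unchanged and increases $m^{1/p}$ by a factor of at most $e$. We may therefore keep the assumption $p\le\ln(en)$.

**Separation.** Let $B$ be a node with $\Phi=0$, and let $a\ne b$ be points of $\mathcal C$. Choose $R$ with $2HR\le\|a-b\|<4HR$. Choose $a',b'\in\mathcal C_R$ within $R/2$ of $a,b$ respectively. Then $(a',b')\in\mathcal E_R$. Since $G_R=0$, one of $a',b'$ is at distance at least $R$ from $B$. Hence one of $a,b$ is at distance at least $R/2$ from $B$. So (1) holds with $c=8H$.

**The number of tokens.** Let $j$ be the least integer with $2^j>40H$. Distinct points of $\mathcal C_{2^jR}$ are more than $10HR$ apart. For each token at scale $R$ that belongs to $\mathcal C_{2^jR}$, choose a partner from $\mathcal E_R$. These partners are distinct and lie outside $\mathcal C_{2^jR}$. Scale $R$ therefore has at most $2(|\mathcal C_R|-|\mathcal C_{2^jR}|)$ tokens. Summing over scales gives at most $2jS$ tokens. Since $G_R\le S^2$, the potential at the root satisfies

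$$
\Phi_{\rm root}\le2S^{1+2\eta}\log_2(80H)\le C\,S^{1+2\eta}\ln4n .
$$

**Progress at each split.** A projection always moves away from its token, so $d(a,B')^p\ge d(a,B)^p+\Delta^p$. Every positive weight is therefore at least $\exp(-R^p/h_R^p)=e^{-K}$.

If $\delta>0$, then $2\ln(en/K)<p\le\ln(en)$. This gives $n/K<K/e$, and hence $\delta\ge e^{-K}$. In both cases, $(1-\delta)^{2n}\ge4^{-K}\ge e^{-2K}$.

Thus each positive term of $A_R$ is at least $e^{-3K}$, and it loses at least a fraction $e^{-K}$ whenever it changes. Each positive $G_R^\eta$ is at least $e^{-2K}$, and $G_R$ cannot change unless $A_R$ does. Put $\mu=e^{-6K}$. It follows that every positive potential is at least $\mu$, and every strict decrease of potential is at least $\mu$. By (2), the potential strictly decreases in both children. So the algorithm terminates.

**The number of leaves.** We claim that a node of potential $\Phi>0$ has at most $2(\Phi/\mu)^\beta-1$ internal nodes in its subtree. We argue by induction.

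- If both children have positive potential, the claim follows from (2).
- If exactly one does, it follows from $(y-1)^\beta\le y^\beta-1$ with $y=\Phi/\mu$.
- If neither does, it follows from $\Phi\ge\mu$.

Writing $N=S\ln4n$, the tree therefore has at most

$$
\big(CN^{1+2\eta}e^{6K}\big)^\beta \tag{9}
$$

leaves.

**Choice of parameters.** Take

$$
\eta=\frac\varepsilon{12},\qquad\beta=\min\{2q,\sqrt{\rho_0}\},\qquad\Lambda=\frac{\ln L}\beta,\qquad K=\min\Big\{n,\frac{\varepsilon\Lambda}{100}\Big\}.
$$

We have $\Lambda\ge\sqrt{\rho_0}\ln N$. Hence $\Lambda\ge(1+\varepsilon/3)\ln N$ and $\Lambda\ge\sqrt{\ln L}$. In particular, $K\ge1$ for large $L$. Also $en/K\ge m$, so $q_K\ge q$ and $1+\eta\le\beta\le2q_K$. The parameters are admissible.

The logarithm of the base in (9) is at most

$$
\ln C+(1-\varepsilon/8)\Lambda+0.06\,\varepsilon\Lambda .
$$

This is at most $\Lambda$ for large $L$, so the tree has at most $L$ leaves.

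Next, $n/K\le200qm/\varepsilon$. Since $q^{1/p}\le2$, we obtain $(n/K)^{1/p}\le Cm^{1/p}$. We also obtain $q_K\le Cq$, so $J\le C(1+\ln q/\ln\rho_0)$ for either value of $\beta$. This gives the stated bound on $8H$.

**Running time.** Only $O(S^2)$ scales change a net or contain a pair. In each coordinate, $\Phi_-$ and $\Phi_+$ are piecewise constant in $\theta$, with $O(K)$ explicit breakpoints per token. Testing each breakpoint and one point in each intervening interval finds a split satisfying (2). ∎

### Proof of Theorem 3

We use two observations about newsvendor instances with outcomes $\hat v_s\in\{0,1\}$ and target $\tau\in[0,1/2)$.

First, suppose samples with different outcomes are at distance at least $1-2\tau$. Then

$$
0<\kappa^\star_\tau\le1. \tag{10}
$$

For the upper bound, let $\mathcal O=\{\hat u_s:\hat v_s=0\}$. The policy $x(u)=\tau+\min\{1-2\tau,d(u,\mathcal O)\}$ is 1-Lipschitz and has cost $\tau$ at every sample. For the lower bound, perturbing only the outcome gives $t_s\ge1/2-\kappa$ for every policy.

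Second, divide the features into two blocks. Suppose four samples have side information $(a_j,a'_k)$ and outcomes $v_{jk}$, for $j,k\in\{1,2\}$. Suppose all four lie within distance $r$ of one leaf $B$. If an affine tree policy meets the target with parameter $\kappa$, then

$$
S\tau\ge|v_{11}+v_{22}-v_{12}-v_{21}|-4\kappa r. \tag{11}
$$

To see this, let $y_{jk}$ be the projections of the four points onto the closure of $B$. They satisfy $y_{11}+y_{22}=y_{12}+y_{21}$, and so do their images under the affine rule $x_B$ of the leaf. Approaching $y_{jk}$ from within $B$ shows that the corresponding $t_s$ is at least $|x_B(y_{jk})-v_{jk}|-\kappa r$. All other $t_s$ are nonnegative. Summing and applying the triangle inequality proves (11).

Put $n_0=\lfloor n/2\rfloor$.

**Part (a).** We combine a parity pattern, as in Moshkovitz et al. (2021), with the fact that a shallow leaf is close to every point, also used by Bazzani and Dasgupta (2026).

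Let $\mathcal U=[0,\zeta]^n$ with $\zeta=(1-2\tau)n_0^{-1/p}$. For $j,k\in\{0,1\}$, take a sample whose first $n_0$ features equal $j\zeta$ and whose other features equal $k\zeta$. Give it the outcome $|j-k|$. Then (10) holds.

Any tree with at most $L$ leaves has a leaf of depth at most $\log_2L$. Every point of $\mathcal U$ is within $r=\zeta(\log_2L)^{1/p}$ of that leaf. Now (11) gives $4\tau\ge2-4\kappa r$, which is the claimed bound. At $\tau=0$, duplicating samples does not affect the argument.

**Part (b).** The hypothesis gives $S\ge n\ge m=n/\ln L\ge e^{288}$. Put $b=12\rho$, and let $k$ be the largest integer with $(3b)^k\le q/8$. Then

$$
k\ge1,\qquad k\ge\frac{\ln q}{4\ln(36\rho)}.
$$

*Two distributions.* Define distributions $\nu$ and $\pi$ on $\{0,\dots,k\}$ by their tails:

$$
\nu(\{j,\dots,k\})=\nu_j=2^{-(3b)^j},\qquad\pi(\{j,\dots,k\})=b\nu_j,\qquad j\in[k].
$$

Set $\nu_0=1$ and $\nu_{k+1}=0$. Note that $b\nu_1\le1/2$, $\nu_k\ge m^{-1/8}$ and $\nu_k^{1/p}\ge1/2$.

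For an integer interval $I=\{j,\dots,j'\}$, let $I^-=\{(j-1)_+,\dots,j'\}$. Then

$$
\nu(I^-)^b\ge\pi(I). \tag{12}
$$

For $j=0$, this is Bernoulli's inequality $(1-\nu_{j'+1})^b\ge1-b\nu_{j'+1}$. For $j\ge1$, it follows from $\nu(I^-)\ge\nu_{j-1}/2$ and $(\nu_{j-1}/2)^b\ge b\nu_j$. Taking products extends (12) to integer boxes $I\subseteq\{0,\dots,k\}^{n_0}$ and the product measures. Call such a box *heavy* if $\pi(I)\ge1/L$.

*A random point set.* Let $S_0$ be the largest power of two with $S_0^2\le S$. Draw $a_1,\dots,a_{S_0}$ independently from $\nu^{\otimes n_0}$. We claim that, with positive probability, both of the following hold:

(A) all pairwise distances are at least $D=kn^{1/p}/24$;

(B) for every heavy $I$, the box $I^-$ contains at least $S_0^{3/4}/2$ of the points.

For (A), fix two points. The number of coordinates in which the first equals $k$ and the second equals $0$ is binomial with mean at least $n_0\nu_k/2$. By the Chernoff bound, it is below $n_0\nu_k/4$ with probability at most

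$$
\exp(-n_0\nu_k/16)\le\exp\big(-m^{7/8}(\ln S)/48\big)<\frac1{4S}.
$$

Otherwise their distance is at least $k(n_0\nu_k/4)^{1/p}\ge D$. So (A) fails with probability less than $1/4$.

For (B), every proper subinterval of $\{0,\dots,k\}$ has $\pi$-measure at most $1-\nu_k$. A heavy box therefore restricts at most $(\ln L)/\nu_k\le S^{1/8}\ln^2S$ coordinates, where we used $\rho\le q\le\ln S$. Each restriction can be chosen in at most $n_0(k+1)^2\le S^3$ ways. So there are at most $\exp(3S^{1/8}\ln^3S)$ heavy boxes.

By (12) and $L\le S_0^{3\rho}$, each heavy box has $\nu(I^-)\ge S_0^{-1/4}$. It violates (B) with probability at most

$$
\exp(-S_0^{3/4}/8)\le\exp(-S^{3/8}/16).
$$

Since $S\ge e^{288}$, a union bound shows that (B) fails with probability less than $1/4$. Fix points satisfying (A) and (B).

*The instance.* Let $\mathcal U=[0,k]^n$, and let $\mathsf H$ be a Hadamard matrix of order $S_0$. For $j,j'\in[S_0]$, take a sample with side information $(a_j,a_{j'})$ and outcome $(1+\mathsf H_{jj'})/2$. Append a zero feature if $n$ is odd, and duplicate samples to reach $S$.

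Consider any tree with at most $L$ leaves. Draw a point whose first $2n_0$ features are independent with law $\pi$, with any remaining feature equal to zero. Some leaf $B$ contains this point with probability at least $1/L$. The integer points of $B$ in the two blocks form boxes $I,I'$ with $\pi(I)\pi(I')\ge1/L$. Both are therefore heavy.

An interval that excludes zero has $\pi$-measure at most $1/2$. So at most $\log_2L$ of the intervals defining $I$ and $I'$ exclude zero. Every sample in $I^-\times I'^-$ is consequently within $(\log_2L)^{1/p}$ of $B$.

By (B), these samples index a submatrix of $\mathsf H$ with squared Frobenius norm at least $S_0^{3/2}/4>2S_0$. Its spectral norm is at most $\sqrt{S_0}$, so its rank exceeds two. A matrix whose $2\times2$ alternating sums all vanish has entries of the form $\alpha_j+\alpha'_{j'}$, and hence rank at most two. Some four of these samples therefore satisfy $|v_{11}+v_{22}-v_{12}-v_{21}|\ge1$.

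Finally, rescale the side information by $1/D$. By (A), inequality (10) holds. Applying (11) with $S\tau\le1/2$ gives

$$
\bar\kappa_\tau^L\ge\frac{D}{8(\log_2L)^{1/p}}=\frac k{192}\Big(\frac n{\log_2L}\Big)^{1/p}\ge\frac{m^{1/p}}{1200}\cdot\frac{\ln q}{\ln(36\rho)}.\qquad∎
$$

### Proof of Theorem 1

Static policies are affine, so $\bar\Pi_p\le\Pi_p$.

For large $S$ and $n\le S$, we have $L\ge(S\ln4n)^{1+\varepsilon/2}$ and $\rho_0\ge\max\{1+\varepsilon/2,\rho/2\}$. Hence $\ln\rho\le C\ln\rho_0$. Theorem 2, applied with $\varepsilon/2$, and Proposition 1(a) give the upper bound.

Theorem 3(a) and the trivial bound $\bar\Pi_p\ge1$ give $\bar\Pi_p\ge m^{1/p}/10$. If $q<288\rho$, then $\ln q/\ln\rho\le C$, and this bound suffices. Otherwise apply Theorem 3(b), noting that $\ln(36\rho)\le C\ln\rho$ because $\rho\ge1+\varepsilon$. ∎

### Proof of Corollary 1

A forest policy is a static policy on a single tree with at most $L^T$ leaves. Theorem 3(a), together with the trivial bound of one, gives the lower bound.

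For the upper bound, divide the features into $T$ nonempty groups of size at most $\lceil n/T\rceil$. Apply Theorem 2 to the projection of the sample onto each group. This gives $T$ trees, each $c$-separating with $c\le C\ln(2p)\,m_T^{1/p}$.

Let $\psi(u)$ be the concatenation of their labels at $u$. Summing the $p$th powers of (3) gives $\|\psi(u)-\hat u_s\|\le c\|u-\hat u_s\|$ for every $s$. Let $\varphi(u)$ be a sample point minimizing $\|\psi(u)-\hat u_s\|^p$, with ties broken by index. This objective is a sum of one score from each tree. For every $s$,

$$
\|\varphi(u)-\hat u_s\|\le2\|\psi(u)-\hat u_s\|\le2c\|u-\hat u_s\|.
$$

This is (3) with $2c$ in place of $c$, which is all that the proof of Proposition 1(a) requires. ∎
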